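# The Limits of the RVU Framework for Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Syrgkanis, Agarwal, Luo and Schapire (2015) proved fast convergence in games for a whole class of algorithms, defined by their RVU inequality. Later work reached constant regret for particular algorithms. We show that, for the class, the original rates cannot be improved.

For each number $n$ of players we construct one strongly convex regularizer on 20 actions that is hard at every step size $\eta\le1$ and every horizon $T\ge n^2$. With it, optimistic FTRL has worst-case individual regret $\Omega(\sqrt n\,T^{1/4})$ for $n\ge3$, individual regret $\Omega(T^{1/6})$ for $n=2$, and total regret $\Omega(n^2)$. All three bounds are tight. For $n\ge3$ and $T\ge n^2$, no learner of any kind beats order $\sqrt n\,T^{1/4}$ against optimistic FTRL opponents who use the original step size and a regularizer unknown to the learner.

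We also determine, up to constant factors, which RVU parameters $\alpha$ and $\beta\le\gamma$ are achievable. Finally we prove a converse for three-player games. A deterministic algorithm that keeps total regret bounded against the RVU class must itself satisfy an RVU inequality on slowly varying utilities in $[\frac14,\frac34]$.

## 1 Introduction

How fast can players learn a game if they have not agreed on an algorithm? Building on Rakhlin and Sridharan [2], Syrgkanis, Agarwal, Luo and Schapire [1] showed that it is enough to agree on an inequality, which they named RVU. If every player satisfies it with suitable constants, the sum of the regrets stays bounded. Welfare in smooth games then reaches the price of anarchy bound at rate $O(1/T)$. If the algorithms are also stable, each player has regret $O(\sqrt n\,T^{1/4})$. These results cover optimistic FTRL with every strongly convex regularizer, and each player may choose a different one.

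The individual bound has since been improved many times. For Optimistic Hedge it fell to $T^{1/6}$ with two players [3], and then to polylogarithmic and logarithmic in $T$ [4, 10]. Other dynamics achieve logarithmic regret [5] or constant regret [6, 7]. The best current bound with $d$ actions is $O(\sqrt n\log d)$ [8, 9]. These improvements all restrict the algorithms that the players run. They leave open whether the bounds of [1] are loose, or are the price of its generality.

Existing lower bounds do not settle this. Chen and Peng [3] proved an $\Omega(\sqrt T)$ bound for Hedge without optimism. Tsuchiya [12] determined the dependence of Optimistic Hedge on the numbers of actions in zero-sum games. Closest to our work, Dagan, Eisen, Erez and Koren [11] showed that Optimistic Hedge with a fixed step size can have regret exponential in the size of the game. Its regret is nevertheless logarithmic once the step size is tuned to the horizon [10]. We know of no earlier polynomial lower bound for optimistic FTRL with such tuning.

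**Contributions.** We show that the bounds of [1] are the right ones for its class.

First, no new algorithm can improve the welfare rate through better RVU constants. For $\beta\le\gamma$, the least achievable $\alpha$ is
$$\Theta\!\left(\frac{\log d}{\beta}\max\{1,(\beta\gamma)^{3/4}\}\right).$$
The RVU argument of [1] therefore cannot give total regret below order $n^2\log d$.

Second, the analysis of optimistic FTRL is tight. For each $n$, a single regularizer attains the worst-case individual regret, up to constants, at every step size $\eta\le1$ and horizon $T\ge n^2$. After tuning, this is $\Theta(\sqrt n\,T^{1/4})$ for $n\ge3$ and $\Theta(T^{1/6})$ for $n=2$. The best total regret is $\Theta(n^2)$. The lower bounds also hold for optimistic mirror descent.

Third, for $n\ge3$ and $T\ge n^2$, the rate $\sqrt n\,T^{1/4}$ is minimax against the class. This lower bound applies to every learner, including the constant-regret algorithms of [6–9], when the opponents use the step size of [1] and an unknown regularizer.

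Fourth, the discussion in [1] asks whether RVU is necessary as well as sufficient. Chen and Peng [3] showed that Hedge needs some modification. We prove a converse for all deterministic algorithms that play against the class. It holds in three-player games, up to constant factors, on slowly varying utilities in $[\frac14,\frac34]$.

The observation that rapid oscillations hurt an optimistic learner is from [11]. There they come from a game whose size grows as the step size shrinks. Here they come from the regularizer, and the number of actions is fixed. Planting prescribed gradients with small bumps is a standard device in optimization lower bounds. Our converse is analogous to converse passivity theorems in control [15].

## 2 Repeated Game Model and Dynamics

We use the model of [1]. There are $n\ge2$ players with finite action sets and utilities $u_i(s)\in[0,1]$. In round $t$, player $i$ picks a mixed strategy $w_i^t$ and then observes the vector $u_i^t$ of expected utilities of its actions. Its regret is
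$$r_i(T)=\max_{w}\sum_{t=1}^T\langle w-w_i^t,u_i^t\rangle .$$
The *total regret* is $\sum_i r_i(T)$. We set $u^0=0$ and $w^0=w^1$. Constants in $O,\Omega,\Theta$ are absolute.

The welfare is $W=\sum_iu_i$, and its maximum is $\mathrm{OPT}$. A game is $(\lambda,\mu)$-smooth [13] if some profile $s^*$ satisfies $\sum_iu_i(s_i^*,s_{-i})\ge\lambda\,\mathrm{OPT}-\mu W(s)$ for all $s$.

**Definition 1 (RVU [1]).** An algorithm is *$(\alpha,\beta,\gamma)$-RVU* if, for every $T$ and every utility sequence in $[0,1]^d$,
$$r(T)\le\alpha+\beta\sum_{t=1}^T\|u^t-u^{t-1}\|_\infty^2-\gamma\sum_{t=1}^T\|w^t-w^{t-1}\|_1^2 .$$

**Algorithms.** A regularizer $\mathcal R$ is 1-strongly convex for $\|\cdot\|_1$, and $R$ denotes its range on the simplex. Optimistic FTRL (OFTRL) plays
$$w^t=\arg\max_w\Big\langle w,\sum_{s<t}u^s+u^{t-1}\Big\rangle-\frac{\mathcal R(w)}\eta .$$
For optimistic mirror descent (OMD), let $\Pi(u,g)=\arg\max_w\eta\langle w,u\rangle-D_{\mathcal R}(w,g)$ and $g^0=\arg\min\mathcal R$. It plays $w^t=\Pi(u^{t-1},g^{t-1})$ and updates $g^t=\Pi(u^t,g^{t-1})$.

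**Known upper bounds.** We use three results of [1]. The extra additive terms come from the convention $u^0=0$.

- **(U1)** If all players are $(\alpha,\beta,\gamma)$-RVU and $\beta\le\gamma/(n-1)^2$, the total regret is at most $n(\alpha+\beta)$ [1, Theorem 4].
- **(U2)** OFTRL is $(R/\eta,\ \eta,\ 1/(4\eta))$-RVU [1, Proposition 7].
- **(U3)** If all players run OFTRL with step size $\eta$, then $r_i(T)\le R/\eta+\eta+4(n-1)^2\eta^3T$ [1, Theorem 11 and Corollary 12].

## 3 Limits on Fast Convergence

### 3.1 The Best RVU Constants

One way to improve (U1) would be to find an algorithm with a better trade-off among $\alpha$, $\beta$ and $\gamma$. The next theorem describes all possible trade-offs.

**Theorem 2.** *Let $d\ge2$ and $0<\beta\le\gamma$. The infimum of all $\alpha$ for which an $(\alpha,\beta,\gamma)$-RVU algorithm on $d$ actions exists is*
$$\Theta\!\left(\frac{\log d}{\beta}\max\{1,(\beta\gamma)^{3/4}\}\right).$$

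The proof is in Appendix A. When $\beta\gamma$ is large, the optimum is attained by giving the last utility vector an extra weight of order $(\beta\gamma)^{1/4}$.

**Corollary 3.** *Every $(\alpha,\beta,\gamma)$-RVU algorithm with $0<\beta\le\gamma/(n-1)^2$ has $\alpha=\Omega(n\log d)$. Hence the bound in (U1) is always $\Omega(n^2\log d)$.*

*Proof.* We have $\max\{1,(\beta\gamma)^{3/4}\}/\beta\ge\sqrt{\gamma/\beta}\ge n-1$. ∎

### 3.2 Social Welfare and Individual Utilities under OFTRL and OMD

Corollary 3 limits a method of proof. We now bound the regret that is actually incurred.

Fix an algorithm that all players use. Let $I(\eta,T)$ be the supremum of $\max_ir_i(T)$ over $n$-player games with 20 actions each. Let $S(\eta,T)$ be the supremum of the total regret over the same games.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a regularizer on 20 actions, with $R\le41$, such that for all $\eta\in(0,1]$ and $T\ge n^2$, both OFTRL and OMD satisfy:*

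1. *If $n\ge3$, then $I(\eta,T)=\Omega\big(\min\{T,\ 1/\eta+\min(n^2\eta^3,\eta)\,T\}\big)$.*
2. *If $n=2$, then $I(\eta,T)=\Omega\big(\min\{T,\ 1/\eta+\eta^5T\}\big)$.*
3. *$S(\eta,T)=\Omega(n\min\{T,1/\eta\})$. If $n\ge3$ and $\eta\ge C/n$, then also $S(\eta,T)=\Omega(n\eta T)$.*

*For OFTRL, items 1 and 2 are matched by upper bounds for every regularizer with $R=O(1)$.*

The regularizer does not depend on $\eta$ or $T$. It is a quadratic plus small bumps placed along a family of circles, with one circle for each scale of step size. The game drives some players around the appropriate circle. The bumps make their strategies flicker in a direction that does not affect their own utilities. Other players' utilities do depend on the flicker, and optimism predicts its sign incorrectly. Appendices B and C give the details.

**Corollary 5.** *For OFTRL with this regularizer and $T\ge n^2$,*
$$\inf_{0<\eta\le1}I(\eta,T)=\begin{cases}\Theta(T^{1/6})&n=2,\\ \Theta(\sqrt n\,T^{1/4})&n\ge3,\end{cases}\qquad \inf_{0<\eta\le1}S(\eta,T)=\Theta(n^2).$$
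*Moreover, for each $\eta\le1$ there is a $(\lambda,0)$-smooth game, with $\lambda\in[\frac12,1]$, in which the average welfare over $T$ rounds is at most $\lambda\,\mathrm{OPT}-\Omega(n^2/T)$. The lower bounds also hold for OMD.*

## 4 Playing Against the Class

We now let one player use an arbitrary algorithm while the others remain in the class.

**Theorem 6.** *Let $n\ge3$, $T\ge2$ and $0<\eta\le\min\{1/(n-1),T^{-1/4}\}$. There are a game with 20 actions per player and a distribution over regularizers with $R\le41$ that have the following property. If players $2,\dots,n$ run OFTRL (or OMD) with step size $\eta$ and a common regularizer drawn from this distribution, then every algorithm for player 1 has*
$$\mathbb E\,r_1(T)=\Omega(n\eta\sqrt T).$$
*Player 1 may randomize, know the game, and observe all past mixed strategies. It is not told which regularizer was drawn.*

The proof is in Appendix D. For $T\ge n^2$, the step size $\eta=(n-1)^{-1/2}T^{-1/4}$ of [1] meets the hypotheses and gives $\Omega(\sqrt n\,T^{1/4})$. By (U3), player 1 achieves this order by running OFTRL itself. So this is the minimax rate against such opponents.

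Our last result asks which algorithms can join the class without destroying its bound on total regret. Fix $0<\beta\le\gamma/4$, which is the condition of (U1) for three players. Call a sequence $u^1,\dots,u^T\in[\frac14,\frac34]^d$ *slow* if
$$\sum_{s=2}^t\|u^s-u^{s-1}\|_\infty^2\le \frac{t}{2000\gamma}\qquad\text{for all }t\le T.$$

**Theorem 7.** *There are a three-player game $G_d$, in which player 1 has $d$ actions and the others have $O(2^d)$, and a number $\alpha'=\alpha'(d,\beta,\gamma)$ with the following property. Let player 1 run a deterministic algorithm $\mathcal A$.*

1. *If $\mathcal A$ is $(\alpha,\gamma/4,4\beta)$-RVU, then in every three-player game with $(\alpha',\beta,\gamma)$-RVU opponents the total regret is at most $\alpha+2\alpha'+\gamma$.*
2. *Conversely, suppose that in $G_d$ the total regret is at most $B$ at all times, against all $(\alpha',\beta,\gamma)$-RVU opponents. Then on every slow sequence $\mathcal A$ satisfies*
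$$r(T)\le B+O(\gamma)+128\gamma\sum_{t=2}^T\|u^t-u^{t-1}\|_\infty^2-\frac\beta{16}\sum_{t=2}^T\|w^t-w^{t-1}\|_1^2 .$$

The proof is in Appendix E. In both directions, $\beta$ and $\gamma$ exchange roles. At the threshold $\gamma=4\beta$ they are of the same order, so the class is its own dual in this approximate sense. In particular, the negative term in Definition 1 is forced.

## 5 Discussion

The guarantees of [1] are of the right order for the class they cover. Improving them requires restricting the players' algorithms, as the later work does. Three questions remain.

**Natural regularizers.** Our regularizers have Lipschitz gradients but are built for the purpose, and they depend on $n$. Theorem 4 says nothing about the worst case for any standard regularizer. Which regularizers in common use attain the exponent $1/4$?

**Necessity in self-play.** Theorem 7 concerns play against the whole class. It does not show that an algorithm which is fast only against copies of itself must be RVU. Is there a converse for that setting?

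**Many actions.** Theorems 4 and 6 fix the number of actions. What is the exact joint dependence of individual regret on $T$ and on the range $R$?

---

# Supplementary Material

## A Proof of Theorem 2

**Lower bound.** We smooth the usual random-sign adversary [14] over time. Take $K$ blocks of $2m$ rounds. For each block draw an independent uniform vector $\xi\in\{\pm1\}^d$. In round $s$ of the block, give utility vector
$$\sigma\psi(s)(\mathbf 1+\xi),\qquad \psi(s)=\min(s,2m-s)/m,\qquad 0<\sigma\le\tfrac12 .$$
Then $\sum_s\psi(s)=m$, and each block contributes at most $8\sigma^2/m$ to $\sum_t\|u^t-u^{t-1}\|_\infty^2$.

The term $\mathbf 1$ does not affect regret, so we drop it. By the central limit theorem and the standard bound on Gaussian maxima, the best action earns at least $c_0\sigma m\sqrt{K\log d}$ in expectation for all large $K$. Here $c_0>0$ is absolute.

Let $\bar w$ be the learner's first strategy in a block, and let $P$ be the sum of its squared moves within the block. By Cauchy–Schwarz, every strategy in the block is within $\sqrt{2mP}$ of $\bar w$. So the learner earns at most
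$$\sigma m\langle\bar w,\xi\rangle+\sigma m\sqrt{2mP}\le\sigma m\langle\bar w,\xi\rangle+\gamma P+\frac{\sigma^2m^3}{2\gamma}.$$
The first term has mean zero. Taking expectations in Definition 1 gives
$$\alpha\ge c_0m\sqrt{\log d}\;(\sigma\sqrt K)-\Big(\frac{8\beta}m+\frac{m^3}{2\gamma}\Big)(\sigma\sqrt K)^2 .$$
Since $K$ can be large, $\sigma\sqrt K$ can take any positive value, and we optimize over it.

If $\beta\gamma\ge1$, take $m=\lceil(\beta\gamma)^{1/4}\rceil$. The bracket is at most $16\beta/m$, so $\alpha=\Omega(m^3\log d/\beta)$.

If $\beta\gamma<1$, take $m=1$. Only the first round of each block has nonzero utility, so the term $m^3/(2\gamma)$ is not needed. This gives $\alpha=\Omega(\log d/\beta)$.

**Upper bound.** Fix $\theta\ge1$ and let $\mathcal R$ be the negative entropy. Put
$$Y^t=\sum_{s<t}u^s+\theta u^{t-1},\qquad \Phi(Y)=\max_w\langle w,Y\rangle-\mathcal R(w)/\eta,$$
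and let $w^t$ attain $\Phi(Y^t)$. Write $\Delta^t=w^{t+1}-w^t$ and $D^t=Y^{t+1}-Y^t=u^t+\theta(u^t-u^{t-1})$. Strong convexity gives
$$\Phi(Y^{t+1})-\Phi(Y^t)\le\langle w^{t+1},D^t\rangle-\frac{\|\Delta^t\|_1^2}{2\eta},\qquad \langle\Delta^t,D^t\rangle\ge\frac{\|\Delta^t\|_1^2}\eta. \tag{1}$$
Summation by parts over $t=1,\dots,T$ gives
$$\sum_t\langle w^{t+1},D^t\rangle=\sum_t\langle w^t,u^t\rangle+\theta\langle w^{T+1},u^T\rangle-(\theta-1)\sum_t\langle\Delta^t,D^t\rangle+\theta^2\sum_t\langle\Delta^t,u^t-u^{t-1}\rangle .$$
Also $\Phi(Y^{T+1})-\Phi(0)\ge\max_a\sum_tu_a^t-(\log d)/\eta$. Hence
$$r(T)\le\frac{\log d}\eta+\theta-\frac{\theta}{2\eta}\sum_t\|\Delta^t\|_1^2+\theta^2\sum_t\|\Delta^t\|_1\|u^t-u^{t-1}\|_\infty .$$
Since $\theta^2ab\le\frac\theta{4\eta}a^2+\eta\theta^3b^2$, the algorithm is $\big(\frac{\log d}\eta+\theta,\ \eta\theta^3,\ \frac\theta{4\eta}\big)$-RVU.

If $\beta\gamma\le\frac14$, take $\theta=1$ and $\eta=\beta$. Then $\beta\le\frac12$, so $\alpha=O(\log d/\beta)$.

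Otherwise take $\theta=(4\beta\gamma)^{1/4}$ and $\eta=\theta/(4\gamma)$. Then $\theta^2\le2\gamma$, so $\alpha=O(\gamma\log d/\theta)$, as claimed. ∎

## B The Construction for Theorems 4 and 6

**Actions and games.** The 20 actions are the vectors $\pm e_1,\dots,\pm e_{10}$ of $\mathbb R^{10}$. We write a point of $\mathbb R^{10}$ as $x=(p,q,y)$, with $p\in\mathbb C^4\cong\mathbb R^8$ and $q,y\in\mathbb R$. The Euclidean norm is $|\cdot|$. For an action $s$, we write $p_j(s)$ and $y(s)$ for its coordinates. A mixed strategy $w$ has mean $x(w)\in\mathbb R^{10}$.

All games have the form
$$u_i(s)=\tfrac12+\langle s_i,v_i(s_{-i})\rangle,\qquad |v_i|\le\tfrac14 .$$
For a fixed player, let $v^t$ be the expectation of $v_i$ in round $t$, with $v^0=0$. Let $V^t=\sum_{s\le t}v^s$, and let $x^t$ be the player's mean action. Its regret is $\|V^T\|_\infty-\sum_t\langle x^t,v^t\rangle$.

**Regularizers.** Let $w^\circ$ put mass $1/(20n)$ on each of $\pm e_y$, and spread the rest equally over the other 18 actions. Let $w[x]$ be obtained from $w^\circ$ by adding $\pm x_j/2$ to the mass of $\pm e_j$. It is a mixed strategy with mean $x$ whenever $|y|\le1/(10n)$ and all other coordinates have absolute value at most $1/10$.

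Call $\varphi\in C^1(\mathbb R^{10})$ *admissible* if $\nabla\varphi$ is $\frac12$-Lipschitz and $|\nabla\varphi|\le1/(20n)$. For such $\varphi$, define
$$\mathcal R_\varphi(w)=20\big(\|w-w^\circ\|_2^2+\varphi(x(w))\big).$$
We have $|x(w)-x(w')|^2\le2\|w-w'\|_2^2$. So $\mathcal R_\varphi$ is 20-strongly convex for $\|\cdot\|_2$, and therefore 1-strongly convex for $\|\cdot\|_1$. Its range is at most 41.

Put $h=\eta/20$ and $z^t=h(V^{t-1}+v^{t-1})$.

**Lemma 8.** *Suppose that, up to the current round, all the vectors $hV^t$ and $z^t$ have $y$-coordinate zero and all coordinates of absolute value at most $1/20$. Then OFTRL and OMD both play $w[x^t]$, where $x^t$ is the unique solution of*
$$x+\nabla\varphi(x)=z^t .$$
*If also $\langle x^t,v^t\rangle=\langle z^t,v^t\rangle$ for all $t\le T$, then*
$$r(T)\ge h\sum_{t=1}^T\Big(\tfrac12|v^t|^2-\langle v^t,v^{t-1}\rangle\Big). \tag{2}$$

*Proof.* The quantity $\|w-w^\circ\|_2^2$ equals $|x(w)|^2/2$ plus half the sum of the squared changes in the masses of the ten pairs. So on the affine hull of the simplex, the OFTRL objective is maximized at $w[x^t]$. This point is feasible because $|x^t-z^t|\le1/(20n)$.

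The same reasoning applies with $hV^t$ in place of $z^t$. By induction, no constraint binds in either OMD update. Hence $\nabla\mathcal R_\varphi(g^t)=\eta\sum_{s\le t}u^s$ up to a multiple of $\mathbf 1$, and OMD agrees with OFTRL.

For (2), use $\sum_t\langle V^{t-1},v^t\rangle=\frac12\big(|V^T|^2-\sum_t|v^t|^2\big)$. The regret equals the right side of (2) plus $\|V^T\|_\infty-\frac h2|V^T|^2$. This last quantity is nonnegative because $h\|V^T\|_\infty\le1/20$. ∎

Two cases of (2) will be used. Any group of coordinates contributes at least $-\frac h2\sum_t|v^t|^2$, with the norm restricted to that group. A coordinate in which consecutive values have nonpositive product contributes at least $+\frac h2\sum_t|v^t|^2$, with the norm restricted to that coordinate.

**Bumps.** Fix a smooth function $\chi$ supported in the unit ball and equal to 1 on the ball of radius $\frac12$. Let $\Psi(x)=y\chi(x)$. Choose an absolute constant $\kappa\in(0,\frac14]$ such that $\kappa\Psi$ has gradient at most 1 and Hessian at most $\frac12$ in norm. The *bump* with center $\bar p\in\mathbb C^4$, radius $\delta$ and sign $\xi$ is
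$$x\mapsto-\xi\kappa\delta^2\,\Psi\big((x-(\bar p,0,0))/\delta\big).$$

**Lemma 9.** *Let $\varphi$ be a sum of bumps on disjoint balls of radii at most $1/(20n)$, with finitely many radii above any positive threshold. Then $\varphi$ is admissible. The equation $x+\nabla\varphi(x)=z$ has the following solutions:*

- *$x=z$, if $z$ lies outside all the balls;*
- *$x=(p,0,\xi\kappa\delta)$, if $z=(p,0,0)$ and $|p-\bar p|\le\delta/4$ for a bump $(\bar p,\delta,\xi)$.*

*Proof.* Each finite partial sum has Hessian at most $\frac12$, and a bump of radius $\delta$ has gradient at most $\delta$. The sum converges in $C^1$, so it is admissible. Outside the balls, $\nabla\varphi=0$. Within $\delta/2$ of a center, $\nabla\varphi=-\xi\kappa\delta e_y$, and the second proposed solution lies in this region. ∎

The next lemma makes the players move around a circle.

**Lemma 10.** *Let $0<\omega\le\frac14$, $c>0$, $\zeta=e^{\mathrm i\omega}$ and*
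$$a(\omega)=\frac{\zeta(\zeta-1)}{h(2\zeta-1)} .$$
*Define complex numbers by $p^1=0$, $v^t=a(\omega)(p^t-c)$ and $p^{t+1}=h\big(\sum_{s\le t}v^s+v^t\big)$. Then $|a(\omega)|\le\omega/h$ and $|p^t-c|\le2c$. Moreover,*
$$|p^t-c(1-\zeta^t)|\le4c\omega^2\qquad\text{for all }t\ge2 .$$

*Proof.* Put $\mu=ha(\omega)$, $f^0=0$, and $f^t=p^t-c$ for $t\ge1$. Then $f^1=-c$ and
$$f^{t+1}=(1+2\mu)f^t-\mu f^{t-1}.$$
The characteristic roots are $\zeta$ and $\zeta'=(\zeta-1)/(2\zeta-1)$. Since $|2\zeta-1|\ge1$, we have $|\mu|=|\zeta'|\le\omega$. Also $\zeta-\zeta'-1=2(\zeta-1)^2/(2\zeta-1)$ has modulus at most $2\omega^2$. The claims follow from
$$f^t=-c\,\frac{\zeta^t-\zeta'^{\,t}}{\zeta-\zeta'} .\qquad∎$$

**Drivers.** Arrange $g\ge2$ players in a cycle. Choose $c\le1/100$ and frequencies $0\le\omega_j\le h/12$, with the convention $a(0)=0$. The $j$th complex coordinate of a driver's $v_i$ is
$$a(\omega_j)\big(p_j(s_{\rm next})-c\big),$$
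where $s_{\rm next}$ is the action of the next driver. Its $q$ and $y$ coordinates are zero. Then $|v_i|\le\frac14$.

Let $p^t\in\mathbb C^4$ be the orbit of Lemma 10, taken in each coordinate. Its bounds imply the hypotheses of Lemma 8. Suppose that each $(p^t,0,0)$ is either outside all bumps or within a quarter radius of a center. By induction and Lemma 9, every driver then has mean $(p^t,0,y^t)$. Here $y^t=0$ in the first case and $y^t=\xi\kappa\delta$ in the second.

**Observers.** An observer has
$$v_i=\tfrac14\big(\mathbf 1[\text{no driver plays }-e_y]-\mathbf 1[\text{no driver plays }e_y]\big)\,e_q .$$
With $b=1/(20n)$, its expectation is
$$v^t=\tfrac14\big((1-b+y^t/2)^g-(1-b-y^t/2)^g\big)e_q .$$
This is odd in $y^t$. By the mean value theorem and $(1-2b)^n\ge0.9$,
$$|v^t|\ge g|y^t|/5. \tag{3}$$

## C Proof of Theorem 4 and Corollary 5

**The regularizer.** We use only the first complex coordinate of $p$. For every power of two $N\ge2000n$, put
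$$\omega=\frac{2\pi}N,\qquad c_N=\frac1{200}+\frac1N,\qquad\delta_N=\frac1{200N}.$$
For each $t$ with $N/4<t\le3N/4$, place a bump of radius $\delta_N$ and sign $(-1)^t$ at $c_N(1-e^{\mathrm i\omega t})$. Let $\varphi$ be the sum of all these bumps.

We check that the bumps do not interfere. The $N$ points $c_N(1-e^{\mathrm i\omega t})$ lie on the circle $\Gamma_N=\{p:|p-c_N|=c_N\}$, and they are at least $4\delta_N$ apart.

A center $p$ on $\Gamma_N$ satisfies $\operatorname{Re}p\ge c_N$ and $|p|^2=2c_N\operatorname{Re}p$. For $N'\ne N$, its distance to $\Gamma_{N'}$ is therefore
$$\frac{2|c_N-c_{N'}|\operatorname{Re}p}{|p-c_{N'}|+c_{N'}}\ge\frac{|c_N-c_{N'}|}3\ge\frac1{6\min(N,N')}.$$
This exceeds $\delta_N+\delta_{N'}$. So the balls are disjoint and $\varphi$ is admissible.

The error $4c_N\omega^2$ in Lemma 10 is at most $\delta_N/4$. The orbit with parameters $(\omega,c_N)$ thus meets only its own bumps, and it produces
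$$y^t=\begin{cases}(-1)^t\kappa\delta_N&\text{if }N/4<(t\bmod N)\le3N/4,\\0&\text{otherwise.}\end{cases} \tag{4}$$
For $T\ge N$, at least $T/4$ of these values are nonzero. Their partial sums have absolute value at most $\kappa\delta_N$. Finally, every point with $|p|\le1/250$ lies outside all bumps.

**Small step sizes.** Give every player the constant vector $v_i=e_q/4$. For $t\le4/\eta$, Lemma 8 shows that the $q$-coordinate of $x^t$ is at most $1/20$. Each such round adds at least $1/5$ to the regret, and later rounds add nonnegative amounts. So every player has regret
$$\Omega(\min\{T,1/\eta\}). \tag{5}$$

**Three or more players.** Use $g=\lceil n/2\rceil$ drivers and $\lfloor n/2\rfloor$ observers. Let $N$ be the least power of two with $N\ge2000n$ and $2\pi/N\le h/12$. Then $N=\Theta(n+1/\eta)$. The drivers use $c=c_N$, $\omega_1=2\pi/N$ and $\omega_2=\omega_3=\omega_4=0$.

If $T<N$, then $T\ge n^2$ forces $T=O(1/\eta)$. In that case (5) already gives regret $\Omega(T)$ for every player. So assume $T\ge N$.

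By (4), an observer's $v^t$ alternates between two opposite values in bursts of even length, and is zero between bursts. Thus $|V^t|\le\frac14$. Lemma 8 applies, and the observer stays outside the bumps. By (2) and (3), its regret is
$$\Omega(\eta n^2T/N^2)=\Omega\big(\min(n^2\eta^3,\eta)\,T\big).$$
Together with (5), this proves item 1.

A driver has $|v^t|=O(1/(\eta N))$, and the $y$-coordinate of its $v^t$ is zero. By (2), its regret is at least $-O(T/(\eta N^2))$. The total regret is therefore at least
$$\frac{nT}{N^2}\Big(\Omega(n^2\eta)-O(1/\eta)\Big).$$
If $\eta\ge C/n$ with $C$ large, the first term dominates and $N=\Theta(n)$. The total is then $\Omega(n\eta T)$. With (5), this proves item 3.

**Two players.** Let $N$ be the least power of two with $N\ge C'/h^2$, where $C'\ge4000$ is a large absolute constant. Put $\omega=2\pi/N$, $a=a(\omega)$, $c=c_N$ and $\rho=8\omega/h\le1/10$. Listing only the coordinates $(p_1,q,y)$, define
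$$v_1(s_2)=\big(\rho a(p_1(s_2)-c),\ y(s_2)/8,\ 0\big),\qquad v_2(s_1)=\big(a(p_1(s_1)/\rho-c),\ 0,\ 0\big).$$
Both have norm at most $\frac14$.

By induction, player 2 follows the orbit $p^t$ of Lemma 10 and produces (4), while player 1 has first complex coordinate $\rho p^t$. Indeed, $|\rho p^t|\le1/250$, so player 1 stays outside the bumps and its response is linear.

The $q$-coordinate of player 1's $v^t$ is $y^t/8$, and its complex coordinate has modulus $O(\omega^2/h^2)$. For $T\ge N$, (2) gives
$$r_1(T)\ge hT\big(\Omega(\omega^2)-O(\omega^4/h^4)\big)=\Omega(\eta^5T),$$
provided $C'$ is large enough. If $T<N$, then $\eta^5T=O(1)$ and (5) suffices. This proves item 2.

**Matching upper bounds.** Regret is at most $T$, and by (U2) it is at most $R/\eta+\eta T$. Together with (U3), this matches item 1.

For item 2 we adapt the argument of Chen and Peng [3] to arbitrary regularizers. Put $\ell_t=\|w_1^t-w_1^{t-1}\|_1$. The second inequality in (1) holds for player 2 with $D^t=2u_2^t-u_2^{t-1}$. Summing it by parts gives
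$$\sum_{t\le T}\|w_2^t-w_2^{t-1}\|_1^2\le\eta\Big(2+3\sum_{t\le T}\|u_2^t-u_2^{t-1}\|_\infty\Big)\le\eta\Big(5+3\sum_{t\le T}\ell_t\Big).$$
For $t\ge2$ we have $\|u_1^t-u_1^{t-1}\|_\infty\le\|w_2^t-w_2^{t-1}\|_1$. So (U2) yields
$$r_1(T)\le\frac R\eta+6+\sum_t\Big(3\eta^2\ell_t-\frac{\ell_t^2}{4\eta}\Big)\le\frac R\eta+6+9\eta^5T.$$
The same holds for player 2. ∎

**Proof of Corollary 5.** Minimize the bounds on $I$ over $\eta$, using $\sqrt T\ge\sqrt n\,T^{1/4}$.

Item 3 gives $S=\Omega(n^2)$ both when $\eta<C/n$ and when $\eta\ge C/n$. For $n=2$ its first part suffices. The upper bound on $S$ follows from (U1) and (U2) with $\eta=1/(2(n-1))$.

For welfare, take one of the games above with total regret $\Omega(n^2)$. Let $s_i^*$ be a best action of player $i$ in hindsight. Replace the utilities by
$$u_i'(s)=\tfrac12+\langle s_i-s_i^*,v_i(s_{-i})\rangle\in[0,1].$$
Each observed vector changes by a multiple of $\mathbf 1$, so the play is unchanged.

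Now $\sum_iu_i'(s_i^*,s_{-i})=n/2$ for every $s$, and $n/2\le\mathrm{OPT}\le n$. The new game is thus $(\lambda,0)$-smooth with $\lambda=n/(2\,\mathrm{OPT})\in[\frac12,1]$. Its average welfare is exactly $\lambda\,\mathrm{OPT}-\frac1T\sum_ir_i(T)$. ∎

## D Proof of Theorem 6

We use four circles, so that the drivers never revisit a bump. Let player 1 be an observer and let the other $n-1$ players be drivers. Set
$$c=\frac1{100},\qquad\omega=\frac h{12},\qquad\omega_j=\omega^j\quad(j=1,\dots,4).$$
Define $\bar p^t=\big(c(1-e^{\mathrm i\omega_jt})\big)_{j=1}^4$ for $0\le t\le T$.

These points are at least $c\omega/2$ apart. To see this, take an integer $1\le s\le T\le\omega^{-4}$, and let $j$ be least with $s\omega^j\le\pi$. Then $s\omega^j\ge\omega$, so $|e^{\mathrm i\omega_js}-1|\ge2\omega/\pi$.

Place bumps of radius $\delta=c\omega/5$ at $\bar p^2,\dots,\bar p^T$, with independent uniform signs $\xi_2,\dots,\xi_T$. The balls are disjoint, and $\delta\le1/(20n)$ because $\eta\le1/(n-1)$. So the resulting $\varphi$ is admissible.

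The point $p^1=0=\bar p^0$ is outside all bumps. For $t\ge2$, Lemma 10 gives $|p^t-\bar p^t|\le8c\omega^2\le\delta/4$, since $\omega\le1/240$. Hence $y^1=0$ and $y^t=\xi_t\kappa\delta$ for $t\ge2$.

By (3), player 1 sees $v^t=\xi_t\nu e_q$ for $t\ge2$, where $\nu=\Omega(n\eta)$ is deterministic. The opponents' strategies before round $t$ depend only on $\xi_2,\dots,\xi_{t-1}$. So $\mathbb E\langle x^t,v^t\rangle=0$ for any algorithm of player 1. By Khintchine's inequality,
$$\mathbb E\,r_1(T)=\nu\,\mathbb E\Big|\sum_{t=2}^T\xi_t\Big|\ge\nu\sqrt{(T-1)/2}=\Omega(n\eta\sqrt T).\qquad∎$$

## E Proof of Theorem 7

For player $j$, write
$$Q_j(t)=\sum_{s\le t}\|u_j^s-u_j^{s-1}\|_\infty^2,\qquad P_j(t)=\sum_{s\le t}\|w_j^s-w_j^{s-1}\|_1^2 .$$

**Item 1.** As in [1], the total variation bound for product distributions gives $Q_i\le1+2\sum_{j\ne i}P_j$. Add the three RVU inequalities. The coefficient of $P_1$ is $4\beta-4\beta=0$. The coefficients of $P_2$ and $P_3$ are $\gamma/2+2\beta-\gamma\le0$. What remains is at most $\alpha+2\alpha'+\gamma$.

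**Item 2.** The opponents will feed a prescribed sequence to $\mathcal A$. They pay for their movement with negative regret earned through coordination. Afterwards they waste whatever remains of their RVU allowance.

*The game.* Player 1 picks $a\in[d]$. Player 2 picks $(z,\ell_2,e_2)\in\{0,1\}^d\times\{\pm1\}\times\{0,1\}$. Player 3 picks either a pair $(\ell_3,e_3)\in\{\pm1\}\times\{0,1\}$ or a set $A\subseteq[d]$. In the latter case we put $\ell_3=0$. The utilities are
$$u_1=z_a,\qquad u_2=\frac{1+\ell_2\ell_3}4+\frac{1-e_2}2,\qquad u_3=\frac{1-e_3}2\ \text{ for a pair},\qquad u_3=\frac{\mathbf 1[a\in A]}2\ \text{ for a set}.$$
Fix a slow sequence $u^1,\dots,u^T$. We describe a script for the opponents and then turn it into RVU algorithms.

*Rounds $t\le T$.* Both opponents set $e_j=0$ and draw $\ell_j$ with mean $m_t=\sin(10\log t)$. Player 2 independently draws $z$ from a distribution $\pi^t$ with mean $u^t$, constructed as follows.

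Choose $\pi^1$ arbitrarily with mean $u^1$. For $t\ge2$, let $\lambda_t=\min\{1,4\|u^t-u^{t-1}\|_\infty\}$. If $\lambda_t=0$, keep $\pi^t=\pi^{t-1}$. Otherwise put $\pi^t=(1-\lambda_t)\pi^{t-1}+\lambda_t\tilde\pi$, where $\tilde\pi$ has mean
$$u^{t-1}+(u^t-u^{t-1})/\lambda_t\in[0,1]^d .$$
Then $\|\pi^t-\pi^{t-1}\|_1\le8\|u^t-u^{t-1}\|_\infty$, and player 1 observes exactly $u^t$.

Since $\sum_t(m_t-m_{t-1})^2=O(1)$,
$$P_2(t)\le128\sum_{s=2}^t\|u^s-u^{s-1}\|_\infty^2+O(1),\qquad P_3(t)=O(1). \tag{6}$$
Player 3's set actions detect all of player 1's movement, so
$$Q_3(T)\ge P_1(T)/16. \tag{7}$$

Player 3 has zero regret in these rounds. Comparing sums with integrals gives
$$\Big|\sum_{s\le t}m_s\Big|\le\frac t{10}+O(1+\log t),\qquad\sum_{s\le t}m_s^2\ge\frac t2-\frac t{40}-O(1+\log t).$$
Therefore
$$r_2(t)=\frac14\Big(\Big|\sum_{s\le t}m_s\Big|-\sum_{s\le t}m_s^2\Big)\le-\frac t{12}+O(1).$$
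Define $F_j(t)=r_j(t)-\beta Q_j(t)+\gamma P_j(t)$. By (6) and slowness, $F_j(t)\le O(1+\gamma)$ for $j=2,3$ and all $t\le T$.

*Later rounds.* Player 2 sets $z=0$, and both opponents draw $\ell_j$ uniformly. Player $j$ sets $e_j=1$ for
$$k_j=\lceil2\max\{0,-F_j(T)\}\rceil$$
rounds, and sets $e_j=0$ from then on.

Each round with $e_j=1$ adds exactly $\frac12$ to $r_j$. Nothing else changes any player's regret. Each opponent moves at most twice more, so $F_j(t)\le O(1+\gamma)$ at all times.

Once both opponents have finished, $r_j\ge\beta Q_j(T)-\gamma P_j(T)$ for $j=2,3$. By (6) and (7), the total regret is then at least
$$r_1(T)+\frac\beta{16}P_1(T)-128\gamma\sum_{t=2}^T\|u^t-u^{t-1}\|_\infty^2-O(\gamma). \tag{8}$$

*The scripts are RVU algorithms.* Because $\mathcal A$ is deterministic, the utility vectors that the opponents see along the script can be computed in advance. Each opponent follows the script as long as it sees these vectors. After the first discrepancy, it starts a fresh $(\alpha_0,\beta,\gamma)$-RVU algorithm. Theorem 2 supplies one with $\alpha_0$ depending only on $d,\beta,\gamma$.

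The round of the discrepancy raises $F_j$ by at most $1+4\gamma$. Regret is subadditive over time intervals, so the fresh run adds at most $\alpha_0+\beta+4\gamma$. Thus, on every utility sequence, both opponents are $(\alpha',\beta,\gamma)$-RVU with
$$\alpha'=\alpha_0+O(1+\gamma).$$
This value does not depend on $\mathcal A$, on $T$, or on the slow sequence.

By hypothesis, (8) is at most $B$. Rearranging proves item 2. ∎
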